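# How Short Can a Bagging Confidence Interval Be Without Extra Resampling? A Sharp Lower Bound and a Normal-Scores Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Bagging averages a base learner over $D$ random subsamples of size $k$ from $n$ observations. RoyChowdhury and Lam obtain asymptotically exact confidence intervals for its mean by rebuilding the ensemble on a few bootstrap samples. We ask what is possible with no further call to the learner. Our setting has independent subsamples drawn without replacement, $k,D\to\infty$ and $k=o(n)$. The learner is a black box, possibly randomized, with sensitivity $O(1/k)$ and fluctuations of order $k^{-1/2}$.

We give an interval, computed from the sorted outputs, with at least nominal asymptotic coverage. Its length depends on the Gaussian isoperimetric functional $\int\varphi(\Phi^{-1}(F))$ of the output law $F$. When $D=o(\sqrt n)$, no valid interval computed from the outputs and bag memberships improves on this expected length throughout a shrinking neighborhood of any learner. The constant is sharp, and it can exceed the known-variance constant by an arbitrary factor. When $n/k\ll D\ll\sqrt n$, we also construct deterministic learners for which the bound survives access to the raw data. In that range, no interval of length $O_p(n^{-1/2})$ is asymptotically exact without extra calls.

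## 1 Introduction

Bagging runs a base learner on many subsamples of the data, called bags, and averages the results [1]. It is used to stabilize predictions and to bound the optimal values of stochastic programs [10]. Each run may be expensive, so a confidence interval for the bagged target should be judged by its cost as well as its coverage and length.

RoyChowdhury and Lam [17] study this balance for learners whose output moves by $O(1/k)$ when one of their $k$ inputs is replaced. For non-degenerate learners and $k$ below $n^{1/4}$, their cheap bootstrap interval is asymptotically exact with slightly more than $n/k$ bags. It requires rebuilding the ensemble at least once. A natural next step would keep a budget near $n/k$, allow large bags, and dispense with the rebuilding.

The goal of this paper is to find how far that step can go. Let $F$ be the law of $\sqrt k$ times the centered output on one bag, and let $s^2$ be its variance. The bagged estimator has asymptotic variance $\sigma^2/n+s^2/(kD)$, where $\sigma^2$ is the first-order, or Hájek, variance. We show that a small ensemble must replace $\sigma$ by

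$$\gamma(F)=\int_{\mathbb R}\varphi\big(\Phi^{-1}(F(x))\big)\,dx .$$

The following results assume independent bags drawn without replacement, $k,D\to\infty$, $k=o(n)$, and black-box learners that are stable in the sense of Assumption 2.

1. An explicit interval with no extra calls is valid, and has length $2z_{1-\alpha/2}\sqrt{\gamma^2/n+s^2/(kD)}$ to first order (Theorem 1).
2. If $D=o(\sqrt n)$, this length is locally minimax around **every** stable learner. The competitors may use the outputs and bag memberships, and must be valid for randomized as well as deterministic learners. For competitors that ignore memberships, $D$ may be arbitrarily large (Theorem 2).
3. If $n/k\ll D\ll\sqrt n$, the same bound is forced by deterministic kernels satisfying the regularity conditions of [17], even when the data are visible. Exact coverage with length $O_p(n^{-1/2})$ is then impossible (Theorem 3).

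The lower bounds have two distinctive features. First, they concern intervals directly. The cheap bootstrap shows that exact coverage does not require a consistent variance estimate, so a lower bound for variance estimation would not settle the question. Second, Theorem 2 is not limited to a specially built learner. We show that any stable learner, after a small perturbation, is indistinguishable from a noisy function of a sample mean.

Section 2 sets up the problem and Section 3 reviews earlier work. Section 4 presents the interval and Section 5 states the theory. Section 6 gives examples from stochastic optimization, and Section 7 discusses scope. Proofs are in the Appendix.

## 2 Problem Setup

Let $\xi_1,\dots,\xi_n$ be i.i.d. from $P$. A kernel $H(\xi_1,\dots,\xi_k;\omega)$ is a real function that is symmetric in its data arguments. The independent seed $\omega$ carries any internal randomness, and the kernel is *deterministic* if it ignores $\omega$.

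A *learner* is a sequence of pairs $(P,H)$ indexed by $n$, with $k=k_n$. Its target is $W_k=\mathbb E H$. Put

$$f=\sqrt k\,(H-W_k),\qquad g_k(x)=\mathbb E[H\mid \xi_1=x]-W_k,$$

$$s_n^2=\mathbb E f^2,\qquad \sigma_n^2=k^2\operatorname{Var}g_k(\xi_1),$$

and let $F_n$ be the law of $f$.

### 2.1 Bagging Procedure

Draw independent uniform $k$-subsets $S_1,\dots,S_D$ of $\{1,\dots,n\}$ and independent seeds, where $D=D_n$. The outputs and the bagged estimator are

$$Y_d=H(\xi_{S_d};\omega_d),\qquad U_{n,k,D}=\frac1D\sum_{d=1}^D Y_d .$$

### 2.2 Confidence Intervals and Validity Notion

An *ensemble interval* is a closed interval $I$ computed from the *transcript* $(S_d,Y_d)_{d\le D}$, possibly with independent randomization. It need not be symmetric or centered at $U_{n,k,D}$. It is *output-only* if it ignores the $S_d$. A *data-aware* interval may use $\xi_1,\dots,\xi_n$ in addition to the transcript. None of these has any other access to $H$.

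Fix $\alpha\in(0,1)$. An interval is *valid* on a class if $\liminf_n\mathbb P(W_k\in I)\ge1-\alpha$ for each learner in the class. It is *exact* if the coverage always tends to $1-\alpha$.

Suppose that every sequence formed by selecting one pair from a set $\mathcal C_n$ for each $n$ lies in the class. Selecting near-worst pairs shows that validity, or exactness, then holds uniformly over $\mathcal C_n$. We use this when averaging over learners.

**Notation.** Write $p=k/n$ and $z=\Phi^{-1}(1-\alpha/2)$. The variable $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$. The expectation $\mathbb E^*$ is over a bag and its seed, given the data. We write $\mathrm{TV}$ for total variation distance and $\mathcal W_2$ for quadratic Wasserstein distance. The function

$$\Psi(\ell)=2\Phi(\ell/2)-1$$

is the largest standard normal mass of an interval of length $\ell$. It is increasing and concave on $[0,\infty)$, and $\Psi(2z)=1-\alpha$.

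## 3 Existing Approaches and Challenges

Table 1 compares our interval with the two closest guarantees. Its first row follows the account in [17].

| Approach | Bag size | Number of bags | Extra calls | Asymptotic coverage |
|---|---|---|---|---|
| Infinitesimal jackknife for stochastic programs [10] | $o(\sqrt n)$ | $D\gg n$ | none | valid |
| Cheap bootstrap with $B$ replicates [17] | $k^{4+4\epsilon}=o(n)$ | $D\gg n/k^{1-2\epsilon}$ | $BD$ | exact if non-degenerate |
| Normal scores, for stable learners | $1\ll k\ll n$ | $D\to\infty$ | none | valid |

*Table 1. Sufficient conditions and computational cost.*

### 3.1 Estimating or Bounding the Variance

Central limit theorems for finite ensembles appear in [12, 15]. The infinitesimal jackknife estimates the variance from the transcript [4, 16, 20], and so yields an ensemble interval.

Wager, Hastie and Efron [20] give an approximate variance formula for its bias-corrected version. The relative Monte Carlo error there contains a term of order $\sqrt n/D$. This suggests that the method becomes useful beyond $\sqrt n$ bags, but says nothing about other methods below that size.

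One can instead use Hoeffding's bound $\sigma_n\le s_n$ [5]. This gives a correction of the kind proposed by Nadeau and Bengio [13]. Section 6 shows that it can be wasteful by an arbitrary factor.

### 3.2 Spending Additional Evaluations

The cheap bootstrap [9, 17] forms a Student pivot from a few rebuilt ensembles. Other methods choose bags with prescribed overlaps [12, 18]. These procedures fall outside our lower bounds, which therefore measure what such designed evaluations can buy.

### 3.3 Related Lower Bounds and Tools

In regression on $n$ isotropic features, detecting a dense signal of constant strength takes order $\sqrt n$ observations [6, 8]. Bags play the role of these observations and memberships play the role of features, so the scale $\sqrt n$ is expected. Those lower bounds use particular priors on linear models. They do not identify an interval length or apply around an arbitrary learner.

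Our proof combines their second-moment method with Maurey's martingale argument for permutations [11]. The functional $\gamma$ appears in Wasserstein tests of normality [3]. The inequality $\sigma\le\gamma$ is an analogue of the degree-one bound for low-influence Boolean functions [7]. Lemma 2 uses the Stein-kernel technique of [14] and is close in purpose to the entropic central limit theorem of [2].

## 4 Our Approach: The Normal-Scores Bagging Interval

### 4.1 Main Procedure

**Step 1.** Compute $U_{n,k,D}$ and $\hat s^2=D^{-1}\sum_d(Y_d-U_{n,k,D})^2$.

**Step 2.** Sort the outputs and compute

$$\hat\gamma=\sum_{d=1}^{D-1}\big(Y_{(d+1)}-Y_{(d)}\big)\,\varphi\big(\Phi^{-1}(d/D)\big).$$

**Step 3.** Return

$$I^{\rm NS}=\Big[\,U_{n,k,D}\pm z\sqrt{\tfrac kn\,\hat\gamma^2+\tfrac1D\,\hat s^2}\,\Big].$$

### 4.2 Explanation

Integration by parts gives

$$\gamma(F)=\int_0^1F^{-1}(u)\,\Phi^{-1}(u)\,du .\tag{1}$$

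Thus $\gamma(F)$ is the largest covariance that a variable with law $F$ can have with a standard normal variable. It is translation invariant, positively homogeneous and 1-Lipschitz in $\mathcal W_2$. It is at most the standard deviation of $F$, and is positive unless $F$ is a point mass. The statistic $\hat\gamma$ is its value at the empirical law of the outputs.

Now $\sigma_n$ is the covariance of $f$ with its standardized Hájek projection. Bounded sensitivity makes that projection nearly normal, so $\gamma(F_n)$ asymptotically bounds $\sigma_n$. The lower bounds show that a small ensemble supports nothing better.

## 5 Main Theory

### 5.1 Coverage and Length

We use two conditions.

**Assumption 1.** $k\to\infty$, $k/n\to0$ and $D\to\infty$.

**Assumption 2 (Stable learner).** For a constant $K$ not depending on $n$:

- (a) $|H|\le K$ almost surely.
- (b) With the seed fixed, replacing one observation by an independent copy changes $H$ by at most $K/k$ almost surely.
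- (c) $\|f\|_4\le K$ and $\liminf_n s_n>0$.

A stable learner is *non-degenerate* if $\liminf_n\sigma_n>0$. For deterministic kernels, the moment bound in (c) follows from (b) by McDiarmid's inequality. Since $\sigma_n\le s_n$, every kernel for which [17] proves exact coverage is stable.

Set $\gamma_n=\gamma(F_n)$ and

$$v_n=\frac{\sigma_n^2}{n}+\frac{s_n^2}{kD},\qquad \bar v_n=\frac{\gamma_n^2}{n}+\frac{s_n^2}{kD}.$$

**Theorem 1.** *Under Assumptions 1 and 2, $\sigma_n\le\gamma_n+o(1)$ and*

$$\mathbb P(W_k\in I^{\rm NS})=2\Phi\big(z\sqrt{\bar v_n/v_n}\big)-1+o(1)\ \ge\ 1-\alpha-o(1).$$

*Moreover, $\mathbb E|I^{\rm NS}|/(2z\sqrt{\bar v_n})\to1$.*

### 5.2 Sharp Lower Bounds

The normal interval with known variance has length $2z\sqrt{v_n}$. Our main result shows that the larger length in Theorem 1 is the attainable one. As usual in efficiency theory, it is stated over a shrinking neighborhood.

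**Theorem 2.** *Let Assumption 1 hold, and let $I$ be an ensemble interval that is valid for all non-degenerate stable learners, including randomized ones. Suppose that $D=o(\sqrt n)$ or that $I$ is output-only.*

*Then for every stable learner $(P,H)$ there is a stable learner $(P,H')$, whose seed extends that of $H$, such that*

$$k\,\mathbb E(H'-H)^2\to0\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{\mathbb E_{H'}|I|}{2z\sqrt{\bar v_n}}\ge1 .$$

The quantities $\sigma_n,\gamma_n,s_n$ of $H'$ differ from those of $H$ by $o(1)$. Hence $I^{\rm NS}$ attains this bound around all stable learners simultaneously.

The proof of Theorem 2 uses random seeds and keeps the data hidden from the procedure. The next theorem needs neither feature. Let $\mathcal H_0$ be the class of deterministic, non-degenerate stable learners satisfying (a) and (b) at every point. These kernels meet the boundedness and sensitivity conditions of [17] under both the true and the bootstrap laws.

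**Theorem 3.** *Let Assumption 1 hold, with $kD/n\to\infty$ and $D=o(\sqrt n)$.*

*(i) Let $\psi:\mathbb R\to\mathbb R$ be bounded, Lipschitz, nondecreasing and nonconstant. Put $\gamma=\mathbb E[Z\psi(Z)]$ and fix $a\in(0,1]$. For every data-aware interval $I$ valid on $\mathcal H_0$, some learner in $\mathcal H_0$ satisfies*

$$f\Rightarrow\psi(Z)-\mathbb E\psi(Z),\qquad \gamma_n\to\gamma,\qquad\sigma_n\to a\gamma,\qquad\liminf_n\sqrt n\,\mathbb E|I|\ge2z\gamma .$$

*(ii) No data-aware interval is exact on $\mathcal H_0$ and has length $O_p(n^{-1/2})$ for each learner in $\mathcal H_0$.*

Part (i) gives a loss of $1/a$ relative to the known-variance interval. Part (ii) excludes every root-$n$ pivot, whether or not it estimates the variance consistently. In this range, an exactness theorem like that of [17] requires evaluations beyond the original independent bags.

### 5.3 Development Roadmap of the Lower Bounds

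The first ingredient of Theorem 2 shows that memberships can be discarded. Call two bags *adjacent* if they differ by one replacement. Think of $q_S$ below as the output density on bag $S$ for a fixed data set.

**Theorem 4.** *Let $(q_S)$ be probability densities indexed by the $k$-subsets of $\{1,\dots,n\}$, with average $\bar q$. Suppose that*

$$\int\frac{(q_S-q_{S'})^2}{\bar q}\le\frac ck\qquad\text{for all adjacent }S,S'.$$

*Draw a uniform permutation $\pi$, independent uniform bags $S_d$, and conditionally independent outputs $Y_d\sim q_{\pi S_d}$. Let $\mathsf P$ be the law of the transcript. Let $\mathsf Q$ be its law when the outputs are i.i.d. from $\bar q$, independently of the bags. Then*

$$\chi^2(\mathsf P\,\|\,\mathsf Q)\le\exp\!\Big(\frac{c^2D^2}{8n}\Big)-1 .$$

Every stable learner meets this hypothesis after slight clipping and smoothing. Its transcript then reveals only $\bar q$.

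The second ingredient pairs the given learner with a function of a sample mean that has nearly the same output law. Approximate agreement would not suffice, because $D$ diverges. We therefore build a copy of each learner's data into a rarely used branch of the other learner. This makes the two densities $\bar q$ identical. Validity for the second learner then forces a long interval for the first.

## 6 Applications

We consider two sample average approximation problems. The first is a bounded version of the simplex program in [17], with all vertices optimal. The second decides whether to accept a nearly break-even project.

**Proposition 1.** *Let $k\to\infty$. The following learners belong to $\mathcal H_0$.*

*(i) Fix $m\ge2$. Let $\xi\in\mathbb R^m$ have i.i.d. bounded coordinates with mean 0 and variance 1, and let $H=\min_{j\le m}k^{-1}\sum_i\xi_{ij}$. Then, for an absolute constant $c>0$,*

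$$\sigma_n\to\frac1{\sqrt m},\qquad\gamma_n\to\int\varphi\big(\Phi^{-1}(\Phi(x)^m)\big)\,dx\ \ge\ \frac c{\sqrt{\log m}} .$$

*(ii) Fix $A\ge0$. Let $\xi=\xi^0+A/\sqrt k$, where $\xi^0$ is bounded with mean 0 and variance 1, and let $H=\min_{x\in[0,1]}x\,k^{-1}\sum_i\xi_i$. Then*

$$\sigma_n,\gamma_n\to\Phi(-A),\qquad s_n^2\to\operatorname{Var}\big((Z-A)_+\big).$$

Take $k=o(n)$ and $n/k\ll D\ll\sqrt n$. Around example (i), every interval covered by Theorem 2 loses a factor of at least $c\sqrt{m/\log m}$ against the known-variance interval.

In example (ii), $I^{\rm NS}$ has exact coverage and the known-variance length. Using Hoeffding's bound instead loses a factor that diverges with $A$, since $\operatorname{Var}((Z-A)_+)\sim2\Phi(-A)/A^2$. Thus both gaps in $\sigma\le\gamma\le s$ can be arbitrarily large.

## 7 Summary of Findings and Discussion

For stable learners with $1\ll k\ll n$ and $1\ll D\ll\sqrt n$, the sorted outputs give a locally minimax ensemble interval. The Hájek variance describes the estimator's error, while $\gamma$ describes the error that the ensemble can certify.

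A budget near $n/k$ lies in this range when $k\gg\sqrt n$. In the small-bag range of the theorems of [17], the budget exceeds $\sqrt n$, and our lower bound covers only output-only intervals. We make no claim for dependent bags, sampling with replacement, $k\asymp n$, or procedures that inspect the learner's internals.

Bounded sensitivity is needed for the inequality $\sigma\le\gamma$. Let $\sqrt kH$ indicate whether the bag hits a set of probability $(\log2)/k$. Then $\sigma_n^2\to(\log2)/4$, which exceeds $\lim\gamma_n^2=1/(2\pi)$.

## References

[1] L. Breiman. Bagging predictors. *Machine Learning*, 1996.

[2] S. Bubeck and S. Ganguly. Entropic CLT and phase transition in high-dimensional Wishart matrices. *International Mathematics Research Notices*, 2018.

[3] E. del Barrio, J. A. Cuesta-Albertos, C. Matrán and J. M. Rodríguez-Rodríguez. Tests of goodness of fit based on the $L_2$-Wasserstein distance. *Annals of Statistics*, 1999.

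[4] B. Efron. Estimation and accuracy after model selection. *Journal of the American Statistical Association*, 2014.

[5] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 1948.

[6] Y. Ingster, A. Tsybakov and N. Verzelen. Detection boundary in sparse regression. *Electronic Journal of Statistics*, 2010.

[7] S. Khot, G. Kindler, E. Mossel and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 2007.

[8] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

[9] H. Lam. A cheap bootstrap method for fast inference. arXiv:2202.00090.

[10] H. Lam and H. Qian. Bounding optimality gap in stochastic optimization via bagging: Statistical efficiency and stability. arXiv:1810.02905.

[11] B. Maurey. Construction de suites symétriques. *Comptes Rendus de l'Académie des Sciences*, 1979.

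[12] L. Mentch and G. Hooker. Quantifying uncertainty in random forests via confidence intervals and hypothesis tests. *Journal of Machine Learning Research*, 2016.

[13] C. Nadeau and Y. Bengio. Inference for the generalization error. *Machine Learning*, 2003.

[14] I. Nourdin, G. Peccati and Y. Swan. Entropy and the fourth moment phenomenon. *Journal of Functional Analysis*, 2014.

[15] W. Peng, T. Coleman and L. Mentch. Rates of convergence for random forests via generalized U-statistics. *Electronic Journal of Statistics*, 2022.

[16] W. Peng, L. Mentch and L. Stefanski. Bias, consistency, and alternative perspectives of the infinitesimal jackknife. arXiv:2106.05918.

[17] A. RoyChowdhury and H. Lam. Enhancing statistical-computational balance in uncertainty quantification of bagging: A cheap bootstrap approach. arXiv:2610.16243.

[18] N. Saunshi, A. Gupta, M. Braverman and S. Arora. Understanding influence functions and datamodels via harmonic analysis. arXiv:2210.01072.

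[19] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[20] S. Wager, T. Hastie and B. Efron. Confidence intervals for random forests: The jackknife and the infinitesimal jackknife. *Journal of Machine Learning Research*, 2014.

## Appendix

### A.1 Auxiliary Results

Let $G$ be a square-integrable symmetric kernel, possibly with a seed, and let $G_d$ be its value on bag $d$. Hoeffding's decomposition [5] and conditioning on the data give

$$\operatorname{Var}(\mathbb E^*G)\le p\operatorname{Var}G,\qquad\operatorname{Var}\Big(\frac1D\sum_dG_d\Big)\le\Big(p+\frac1D\Big)\operatorname{Var}G.\tag{2}$$

Also, $\mathbb E^*G$ differs from its Hájek projection by a term with second moment at most $p^2\operatorname{Var}G$.

**Lemma 1.** *Let $Q_{n,h}$, $|h|\le M$, be mutually absolutely continuous laws. Suppose that, under $Q_{n,0}$ and for each $h$,*

$$\log\frac{dQ_{n,h}}{dQ_{n,0}}=h\Delta_n-\frac{h^2}2+o_p(1),\qquad\Delta_n\Rightarrow N(0,1).$$

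*Let $J_n$ be random closed intervals. Suppose that for each $h$ there are numbers $h_n\to h$ with $\liminf_n Q_{n,h}(h_n\in J_n)\ge1-\alpha$. Then*

$$\liminf_n\sup_{|h|\le M}\mathbb E_{n,h}\Psi(|J_n|)\ge1-\alpha-1/M .$$

*Proof.* Project the endpoints onto $[-M-1,M+1]$. This cannot increase the length, and for large $n$ it preserves coverage. Any subsequence has a further subsequence along which $(J_n,\Delta_n)\Rightarrow(J,X)$ under $Q_{n,0}$.

By Le Cam's third lemma [19, Theorem 6.6], the limit under $Q_{n,h}$ is this law reweighted by $e^{hX-h^2/2}$. Hence $X\sim N(h,1)$, and the law of $J$ given $X$ does not depend on $h$. The portmanteau theorem gives $\mathbb P_h(h\in J)\ge1-\alpha$.

Put $w(x)=\int_{-M}^M\varphi(x-h)\,dh$. Then

$$\int_{-M}^M\mathbf 1\{h\in J\}\varphi(x-h)\,dh\le\min\{\Psi(|J|),w(x)\}\le w(x)\Psi(|J|)+w(x)(1-w(x)).$$

Splitting at $|x|=M$ shows that $\int w(1-w)\le4\,\mathbb EZ_+<2$. Take expectations given $X=x$ and integrate over $x$ to obtain

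$$2M(1-\alpha)\le\int_{-M}^M\mathbb E_h\Psi(|J|)\,dh+2 .$$

Some $h$ therefore has $\mathbb E_h\Psi(|J|)\ge1-\alpha-1/M$. Since $\Psi$ is bounded and continuous, the claim follows. ∎

**Lemma 2.** *Let $e_1,\dots,e_N$ be i.i.d. with density proportional to $(7-x^2)_+^2$, which has mean 0 and variance 1. If $x_1,\dots,x_N\in\mathbb R^q$ satisfy $\sum_ix_ix_i^\top=\mathrm{Id}$, then for an absolute constant $C$,*

$$\mathrm{TV}\Big(\sum_ie_ix_i,\ N(0,\mathrm{Id})\Big)^2\le C\sum_i|x_i|^4 .$$

*Proof.* Put $\tau(x)=(7-x^2)/6$ and $\rho(x)=4x/(7-x^2)$. For smooth $u$, integration by parts gives

$$\mathbb E[e_1u(e_1)]=\mathbb E[\tau(e_1)u'(e_1)],\qquad \mathbb Eu'(e_1)=\mathbb E[\rho(e_1)u(e_1)].$$

Moreover, $\mathbb E\tau(e_1)=1$ and $\mathbb E\rho(e_1)^2<\infty$.

Let $V=\sum_ie_ix_i$, and let $G$ be a bounded smooth vector field with bounded derivatives. Apply the first identity, expand $x_i=\sum_j\langle x_i,x_j\rangle x_j$, and then apply the second identity:

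$$\begin{aligned}\mathbb E[V\cdot G(V)-\operatorname{div}G(V)]&=\sum_i\mathbb E\big[(\tau(e_i)-1)\,x_i^\top\nabla G(V)\,x_i\big]\\&=\sum_{i,j}\langle x_i,x_j\rangle\,\mathbb E\big[(\tau(e_i)-1)\,\partial_{e_j}(x_i\cdot G(V))\big]\\&=\mathbb E[R\cdot G(V)].\end{aligned}$$

Here

$$R=\sum_{i,j}c_{ij}\langle x_i,x_j\rangle x_i,\qquad c_{ij}=(\tau(e_i)-1)\rho(e_j)-\mathbf 1\{i=j\}\tau'(e_i).$$

The $c_{ij}$ are pairwise orthogonal. For different $j$, use that $c_{ij}$ is odd in $e_j$ and even in every other variable. For equal $j$ and different $i$, the product contains an independent centered factor $\tau(e_i)-1$ with $i\ne j$. Thus

$$\mathbb E|R|^2\le C\sum_{i,j}\langle x_i,x_j\rangle^2|x_i|^2=C\sum_i|x_i|^4.$$

Finally, let $u$ be smooth and compactly supported with $|u|\le1$. Take $G=\int_0^\infty\nabla T_tu\,dt$, where $T_t$ is the Ornstein–Uhlenbeck semigroup. Then $x\cdot G(x)-\operatorname{div}G(x)$ equals $u(x)$ minus its Gaussian mean. Also,

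$$|G|\le\int_0^\infty e^{-t}(1-e^{-2t})^{-1/2}dt=\pi/2.$$

Taking the supremum over $u$ proves the lemma. ∎

### A.2 Proof of Theorem 1

By the fourth-moment bound, it suffices to consider subsequences along which $F_n\to F$ in $\mathcal W_2$, $\sigma_n\to\sigma$, and $n/(n+kD)$ converges. The standard deviation $s$ of $F$ and $\gamma=\gamma(F)$ are both positive.

Let $\Lambda=\sqrt k\sum_{i\le k}g_k(\xi_i)$. Since $|kg_k|\le K$, its law tends to $N(0,\sigma^2)$ in $\mathcal W_2$. The monotone coupling maximizes covariance, so

$$\sigma_n^2=\mathbb E[f\Lambda]\le\int_0^1F_n^{-1}(u)F_\Lambda^{-1}(u)\,du\longrightarrow\sigma\gamma .$$

Hence $\sigma\le\gamma$.

Apply (2) to $f^2$ and to bounded continuous functions of $f$. It shows that the empirical law of the $\sqrt k(Y_d-W_k)$ tends to $F$ in $\mathcal W_2$, in probability. Therefore $\sqrt k\hat\gamma\to\gamma$ and $\sqrt k\hat s\to s$ in probability. The bounds $\hat\gamma\le\hat s$ and $k\,\mathbb E\hat s^2\le s_n^2$ give uniform integrability, which proves the length statement.

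For coverage, write

$$U_{n,k,D}-W_k=\frac kn\sum_{i=1}^ng_k(\xi_i)+R_n+(U_{n,k,D}-\mathbb E^*H),$$

where $\mathbb ER_n^2\le p^2s_n^2/k=o(1/n)$. The first term, multiplied by $\sqrt n$, tends to $N(0,\sigma^2)$.

Given the data, $\sqrt{kD}$ times the last term is a normalized i.i.d. sum. The variance of its summands tends to $s^2$ in probability by (2), and their fourth moment is $O_p(1)$. Lyapunov's theorem gives the conditional limit $N(0,s^2)$, so the two limits are independent.

Thus $(U_{n,k,D}-W_k)/\sqrt{\bar v_n}$ tends to a centered normal law with variance $\lim v_n/\bar v_n\le1$. Slutsky's theorem completes the proof. ∎

### A.3 Proof of Theorem 4

Put $\langle u,v\rangle=\int uv/\bar q$ and $\beta(\pi)=\mathbb E_S\langle q_S,q_{\pi S}\rangle$. Then $\beta\ge0$ and $\mathbb E\beta=1$. Expanding the squared likelihood ratio with two independent permutations gives

$$1+\chi^2(\mathsf P\|\mathsf Q)=\mathbb E\,\beta(\pi)^D\le\mathbb E\,e^{D(\beta(\pi)-1)} .$$

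For a transposition $\tau$, the substitution $S\mapsto\tau S$ shows that

$$\beta(\pi)-\beta(\pi\tau)=\tfrac12\,\mathbb E_S\langle q_S-q_{\tau S},\ q_{\pi S}-q_{\pi\tau S}\rangle .$$

The event $\tau S\ne S$ has probability at most $2k/n$, and on it both pairs of bags are adjacent. By Cauchy–Schwarz, $|\beta(\pi)-\beta(\pi\tau)|\le c/n$.

Reveal $\pi(1),\dots,\pi(n)$ in order. At each step, the completions for two choices of the next value are matched by a transposition. Each increment of the Doob martingale of $\beta$ therefore has conditional range at most $c/n$. Hoeffding's lemma gives

$$\mathbb Ee^{D(\beta-1)}\le\exp\{nD^2(c/n)^2/8\}.\qquad∎$$

### A.4 Proof of Theorem 2

For $t>0$, let $\mathcal N_n(t)$ consist of the kernels $H'$ with $|H'|\le K+1$ and sensitivity at most $K/k$, for which $f'=\sqrt k(H'-W_k)$ satisfies $\|f'-f\|_2\le t$ and $\|f'\|_4\le K+1$. It suffices to prove, for each $t$, that

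$$\liminf_n\sup_{H'\in\mathcal N_n(t)}\frac{\mathbb E_{H'}|I|}{2z\sqrt{\bar v_n}}\ge1 .\tag{3}$$

The theorem then follows by letting $t$ decrease slowly with $n$. In proving (3), we may pass to a subsequence with $F_n\to F$ in $\mathcal W_2$.

**Step 1: Smoothing.** Fix a large $A$ and then a small $\delta\in(0,1/2)$. Let $[x]_A$ denote $x$ clipped to $[-A,A]$, and put $\mathcal Y=[-A-1,A+1]$. For $|x|\le A$, define a density on $\mathcal Y$ by

$$\kappa(y\mid x)=(1-\delta)\,\frac{(\delta-|y-x|)_+}{\delta^2}+\frac{\delta}{|\mathcal Y|}.$$

A draw from it is $x$ plus triangular noise with probability $1-\delta$, and is uniform on $\mathcal Y$ otherwise. Its mean is $(1-\delta)x$. The function $\kappa$ is at least $\delta/|\mathcal Y|$ and is $\delta^{-2}$-Lipschitz in each variable.

Let $\psi_0=[F^{-1}\circ\Phi]_A$. Choose a Lipschitz $\psi:\mathbb R\to[-A,A]$ with $\|\psi(Z)-\psi_0(Z)\|_2\le\delta^4/(2|\mathcal Y|)$. The densities

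$$m(y)=\mathbb E\kappa(y\mid\psi_0(Z)),\qquad m'(y)=\mathbb E\kappa(y\mid\psi(Z))$$

then satisfy $|m'-m|\le\delta m/2$.

Introduce a second data set $\eta_1,\dots,\eta_n$ of i.i.d. signs with mean $\mu=O(n^{-1/2})$. On a bag $S$, let

$$x^{\rm I}=[f(\xi_S;\omega)]_A,\qquad x^{\rm II}=\psi\Big(k^{-1/2}\sum_{i\in S}\eta_i\Big).$$

Put $m_\xi(y)=\mathbb E^*\kappa(y\mid x^{\rm I})$ and $m'_\eta(y)=\mathbb E^*\kappa(y\mid x^{\rm II})$.

Their means tend to $m(y)$ and $m'(y)$. For the second, use the central limit theorem and $\sqrt k\mu\to0$. Their variances vanish by (2). The Lipschitz bound in $y$ then gives uniform convergence in probability.

Both densities are therefore at least $(1-\delta)m$ with probability tending to one. On data sets where this fails, redefine the density in question to be $m$.

**Step 2: Two learners with the same bagging law.** Put $u(y)=y-\int x\,m(x)\,dx$ and $s_m^2=\int u^2m$. For $\theta=O(D^{-1/2})$ and a density $\tilde m\ge(1-\delta)m$, define

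$$b[\tilde m]=\frac{\tilde m-(1-2\delta)m}{1+2\delta}+\theta um .$$

For large $n$ this is nonnegative, with total mass $2\delta/(1+2\delta)$.

Each of the following learners returns $W_k+y/\sqrt k$.

- **Learner I** has data $\xi$ and a fixed parameter $\eta$. With probability $1/(1+2\delta)$ it draws $y$ from $\kappa(\cdot\mid x^{\rm I})$. Otherwise it draws $y$ from the density proportional to $b[m'_\eta]$.
- **Learner II** has data $\eta$ and a fixed parameter $\xi$. With probability $1/(1+2\delta)$ it draws $y$ from $\kappa(\cdot\mid x^{\rm II})$. Otherwise it draws $y$ from the density proportional to $b[m_\xi]$.

All coin flips and noises belong to the seed. For a fixed seed, $y$ is either constant in the data or a translate of $x^{\rm I}$ or $x^{\rm II}$. Hence Learner I has sensitivity at most $K/k$, and Learner II at most $\operatorname{Lip}(\psi)/k$.

For Learner I,

$$\|y-[f]_A\|_4\le\delta+(2A+1)(3\delta)^{1/4},\qquad\|f-[f]_A\|_2\le K^2/A .$$

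Taking $A$ large and then $\delta$ small puts it in $\mathcal N_n(t)$ for all large $n$ and every $\eta$.

Outside the exceptional data sets of Step 1, the density of $y$ on a random bag is the same for both learners:

$$r_{\xi,\eta,\theta}=\frac{m_\xi+m'_\eta-(1-2\delta)m}{1+2\delta}+\theta um .\tag{4}$$

**Step 3: The target of Learner II.** Differentiate the product law of the signs and use the central limit theorem. Uniformly for $\mu=O(n^{-1/2})$,

$$\partial_\mu\mathbb E_\mu x^{\rm II}=\frac{\mathbb E_\mu\big[x^{\rm II}\sum_{i\in S}(\eta_i-\mu)\big]}{1-\mu^2}=\sqrt k\,\big(\mathbb E[Z\psi(Z)]+o(1)\big).$$

Put $\gamma'=\frac{1-\delta}{1+2\delta}\mathbb E[Z\psi(Z)]$, which is positive for large $A$ and small $\delta$. The target of Learner II is then

$$W^{\rm II}=w_n(\xi)+(\gamma'+o(1))\mu+\theta s_m^2/\sqrt k .\tag{5}$$

Here $w_n(\xi)$ is its value at $\mu=\theta=0$, and the $o(1)$ does not depend on $\xi$.

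For sign-valued data, the Hájek standard deviation is $\sqrt{1-\mu^2}\,|\partial_\mu W^{\rm II}|$, which tends to $\gamma'$. Thus Learner II is stable and non-degenerate for every sequence of parameters $\xi$.

**Step 4: A common experiment.** We have $r_{\xi,\eta,0}\ge m/(1+2\delta)$. This density converges uniformly in probability to $r=(m'+2\delta m)/(1+2\delta)$. Define

$$\mathcal I=\int\frac{u^2m^2}r\le(1+2\delta)s_m^2,\qquad s'=\frac{s_m^2}{\sqrt{\mathcal I}},\qquad v'_n=\frac{\gamma'^2}n+\frac{s'^2}{kD}.$$

Let $c_1=\gamma'/\sqrt{nv'_n}$ and $c_2=s'/\sqrt{kDv'_n}$, so that $c_1^2+c_2^2=1$. Fix $M$. For $|h|\le M$, set

$$\mu=\frac{hc_1}{\sqrt n},\qquad\theta=\frac{hc_2}{\sqrt{D\mathcal I}} .$$

By (5), $W^{\rm II}=w_n(\xi)+h_n\sqrt{v'_n}$, where the numbers $h_n$ tend to $h$.

Define $Q_{n,h}$ as follows. Draw $\xi$, $\eta$ and the bags independently. Then draw $y_1,\dots,y_D$ i.i.d. from (4), and set $Y_d=W_k+y_d/\sqrt k$. Include any randomization used by $I$. The log likelihood ratio against $Q_{n,0}$ is

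$$\sum_i\log(1+\mu\eta_i)+\sum_d\log\Big(1+\theta\,\frac{um}{r_{\xi,\eta,0}}(y_d)\Big).$$

Both scores are bounded. Under $Q_{n,0}$, given $(\xi,\eta)$, the second is centered, with variance tending to $\mathcal I$ in probability. A Taylor expansion and the conditional central limit theorem give the expansion required by Lemma 1, with

$$\Delta_n=\frac{c_1}{\sqrt n}\sum_i\eta_i+\frac{c_2}{\sqrt{D\mathcal I}}\sum_d\frac{um}{r_{\xi,\eta,0}}(y_d).$$

**Step 5: Comparing transcripts.** Suppose that $D=o(\sqrt n)$. Fix the data of either learner, and let $q_S$ be the seed average of $\kappa(\cdot\mid x^{\rm I})$ or $\kappa(\cdot\mid x^{\rm II})$. For almost every data set, the hypothesis of Theorem 4 holds with

$$c=\max\{K,\operatorname{Lip}\psi\}^2\,|\mathcal Y|^2\delta^{-5}.$$

Permuting i.i.d. data leaves their law unchanged. The second branch in Step 2 only replaces outputs by independent draws, which cannot increase total variation. Theorem 4 and (4) therefore give two comparisons, uniformly in the fixed parameters:

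- The transcript law of Learner I is within $o(1)$ in total variation of that under $Q_{n,h}(\cdot\mid\eta)$.
- The transcript law of Learner II is within $o(1)$ in total variation of that under $Q_{n,h}(\cdot\mid\xi)$.

For the outputs alone, these comparisons hold for every $D$, because the outputs are conditionally i.i.d. given the data. This covers the output-only case.

**Step 6: Conclusion.** Let $J_n=(I-w_n(\xi))/\sqrt{v'_n}$. Validity for Learner II holds uniformly in $\xi$. The second comparison thus gives $\liminf_n Q_{n,h}(h_n\in J_n)\ge1-\alpha$.

Apply Lemma 1 and then the first comparison. For each $n$, we can choose $h$ and $\eta$ so that Learner I satisfies

$$\mathbb E\,\Psi\big(|I|/\sqrt{v'_n}\big)\ge1-\alpha-1/M-o(1).$$

Jensen's inequality gives

$$\liminf_n\mathbb E|I|/\sqrt{v'_n}\ge\Psi^{-1}(1-\alpha-1/M),$$

and the right side tends to $2z$ as $M\to\infty$.

Finally, let $\delta\to0$ with $A$ fixed, and then let $A\to\infty$. By (1), $\gamma'\to\gamma(F)$. Also, $s'\ge s_m/\sqrt{1+2\delta}$, and this lower bound tends to the standard deviation of $F$. Since

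$$v'_n/\bar v_n\ge\min\{\gamma'^2/\gamma_n^2,\ s'^2/s_n^2\},$$

we obtain (3). ∎

### A.5 Proof of Theorem 3

The hypotheses imply $k\gg\sqrt n\gg D$. For part (ii), fix any $\psi$ as in part (i). Note that $\gamma=\mathbb E\psi'(Z)>0$.

**Step 1: The kernels.** Take data uniform on $\{1,\dots,L\}$, where $L=2^n$. Let $e$ be a table of independent entries $e(\ell)$ and $e(\ell,\ell')$, each with the density of Lemma 2. For a bag with sorted values $\ell_1\le\dots\le\ell_k$, define

$$V=\frac a{\sqrt k}\sum_{j=1}^ke(\ell_j)+\frac b{\sqrt{k-1}}\sum_{j=1}^{k-1}e(\ell_j,\ell_{j+1}),\qquad H=\frac{\psi(h\sqrt p+V)}{\sqrt k}.$$

The bounded coefficient $b$ is chosen in Step 2. Draw $h$ uniformly from $[-M_n,M_n]$, where $M_n=p^{-1/5}$.

This defines a prior on deterministic symmetric kernels. Replacing one observation changes one term of the first sum. It removes and adds at most three terms each in the second. Hence every kernel is bounded and has sensitivity $O(1/k)$ at every point.

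**Step 2: The transcript.** Condition on the data being distinct, which has probability tending to one. For two independent bags, let $T$ be the size of their intersection. Let $C$ be the number of pairs that are consecutive in both. Then $\mathbb ET=k^2/n$ and $\operatorname{Var}T\le k^2/n$.

Given $T$, the common points occupy a uniform $T$-subset of the $2k-T$ positions in the sorted union. The variable $C$ counts neighboring positions that are both common. Consequently,

$$\mathbb E[C\mid T]=\frac{T(T-1)}{2k-T},\qquad\operatorname{Var}(C\mid T)\le3\,\mathbb E[C\mid T].$$

The variance bound holds because disjoint pairs are nonpositively correlated and each pair meets at most two others. The conditional mean is at most $T$ and is 3-Lipschitz in $T$. It follows that $\operatorname{Var}C\le12k^2/n$. Also, $\varrho:=\mathbb EC/(k-1)=O(p^2)$.

Given the data and bags, $(V_1,\dots,V_D)=\sum_ie_ix_i$ is linear in the table entries. Its covariance matrix is

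$$\Sigma_{dd'}=a^2T_{dd'}/k+b^2C_{dd'}/(k-1).$$

Choose $b^2=(1-a^2(1-p))/(1-\varrho)$. Then

$$\bar\Sigma:=\mathbb E\Sigma=\mathrm{Id}+\lambda\mathbf 1\mathbf 1^\top,\qquad\lambda=a^2p+b^2\varrho=a^2p+O(p^2).$$

The variance bounds give $\mathbb E\|\Sigma-\bar\Sigma\|_F^2=O(D^2/n)$. Furthermore,

$$\mathbb E\sum_i|x_i|^4=\mathbb E\sum_{d,d'}\Big(\frac{a^4T_{dd'}}{k^2}+\frac{b^4C_{dd'}}{(k-1)^2}\Big)=O\Big(\frac Dk+\frac{D^2}n\Big).$$

Both quantities vanish. When $\|\Sigma-\bar\Sigma\|_F\le1/2$, we have $\Sigma\succeq\mathrm{Id}/2$, and Lemma 2 applies to the vectors $\Sigma^{-1/2}x_i$. On this event, the Kullback–Leibler divergence of $N(0,\Sigma)$ from $N(0,\bar\Sigma)$ is at most $\|\Sigma-\bar\Sigma\|_F^2$.

Thus, jointly with $h$, the data and the bags, we may replace $V_d$ by $\sqrt\lambda Z_0+Z_d$ at total variation cost $o(1)$. The $Z_j$ are standard normal and independent of each other and of everything else.

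**Step 3: The target and variances.** Let $V^\circ$ be $V$ formed from $2k-1$ independent entries. Its variance is $1+\lambda$, so Lemma 2 gives

$$\mathrm{TV}(V^\circ,Z)=O(p+k^{-1/2})=o(\sqrt p).$$

Since $h^2p\le p^{3/5}=o(\sqrt p)$, we have, uniformly in $h$,

$$\mathbb E\psi(h\sqrt p+V^\circ)=\mathbb E\psi(Z)+\gamma h\sqrt p+o(\sqrt p).$$

Condition on one entry $e_1$ of the first sum. The remaining sum still tends to $Z$ in total variation. The conditional mean of $\psi(h\sqrt p+V^\circ)$ therefore has derivative $ak^{-1/2}(\gamma+o(1))$ in $e_1$, uniformly. Its variance is $(a^2\gamma^2+o(1))/k$.

These calculations average over the table, but they also describe a typical fixed table. Consider a bounded function of $V$ on one sample, or on two samples sharing one observation. When all other values are distinct, its mean over the table is the one computed with independent entries. In the two-sample case, exactly one entry of the first sum is shared.

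Two independent copies of such data have distinct values, and use disjoint entries, except with probability $O(k^2/L)$. Hence the mean over data for a fixed table differs from the computed value by $O(k/\sqrt L)$ in $L^2$ of the prior. This error is exponentially small.

There are therefore sets $\mathcal C_n(a)$ of prior probability tending to one on which, uniformly,

$$W_k=w_n+\frac{\gamma h+o(1)}{\sqrt n},\qquad\sigma_n\to a\gamma,\qquad f\Rightarrow\psi(Z)-\mathbb E\psi(Z).\tag{6}$$

Here $w_n=\mathbb E\psi(Z)/\sqrt k$. Every selection from these sets lies in $\mathcal H_0$. Since $\psi$ is bounded and nondecreasing, (1) gives $\gamma_n\to\gamma$.

**Step 4: A coverage identity.** In the Gaussian model of Step 2, put $X=h+\sqrt{\lambda/p}\,Z_0$. The outputs are then $\psi(\sqrt pX+Z_d)/\sqrt k$.

Because $M_n\to\infty$ and $\lambda/p\to a^2$, the law of $(X,h-X)$ is within $o(1)$ in total variation of

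$$\mathrm{Unif}[-M_n,M_n]\otimes N(0,a^2).$$

Let $Q_n$ be the law of $X$, the data and the transcript when $X$ is uniform on $[-M_n,M_n]$. This law does not depend on $a$. Set $J_n=\sqrt n(I-w_n)/\gamma-X$, and let $\varphi_a$ be the $N(0,a^2)$ density. By (6), the coverage averaged over the prior with parameter $a$ equals

$$\mathbb E_{Q_n}\int_{J_n}\varphi_a(x)\,dx+o(1).\tag{7}$$

The error in (6) is harmless because $\varphi_a$ is bounded and $J_n$ has only two endpoints.

**Step 5: Part (i).** Use validity in (7) with $a=1$. This gives

$$\mathbb E_{Q_n}\Psi(\sqrt n|I|/\gamma)\ge1-\alpha-o(1).$$

The same inequality holds under the prior for any fixed $a\in(0,1]$, since its observations have law within $o(1)$ of that under $Q_n$. It therefore holds for some member of $\mathcal C_n(a)$. Jensen's inequality gives $\liminf_n\sqrt n\,\mathbb E|I|\ge2z\gamma$.

**Step 6: Part (ii).** Suppose such an interval exists. Along a subsequence, the functions $x\mapsto Q_n(x\in J_n)$ converge weak-star in $L^\infty$ to a bounded function $q$. The function $c(a)=\int q\varphi_a$ is real analytic on $(0,\infty)$. Exactness and (7) give $c(a)=1-\alpha$ on $(0,1]$, and hence for every $a>0$.

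On the other hand, the length assumption holds for every selection from $\mathcal C_n(1)$. It follows that $|J_n|$ is asymptotically tight under $Q_n$. Consequently,

$$c(a)\le\limsup_n\mathbb E_{Q_n}\min\{1,|J_n|/a\}\longrightarrow0\qquad(a\to\infty),$$

which is a contradiction. ∎

### A.6 Proof of Proposition 1

A minimum of averages of uniformly bounded functions satisfies Assumption 2(a) and (b) at every point. Non-degeneracy follows from the limits below.

(i) By the central limit theorem, $F_n$ tends to the centered law of the minimum of $m$ independent standard normals. The convergence holds in $\mathcal W_2$ by the fourth-moment bound. Since $\gamma$ is invariant under reflection, this gives the integral formula.

For suitable $b_m$, we have $\Phi(b_m+x/\sqrt{2\log m})^m\to\exp(-e^{-x})$. A change of variables and Fatou's lemma give the lower bound.

Now form the $m$ coordinate sums over $\xi_2,\dots,\xi_k$. With probability tending to one, the gap between the smallest sum and the others exceeds any fixed constant. On that event $\xi_1$ cannot change the minimizer, which is uniform by symmetry. Hence $kg_k(x)\to m^{-1}\sum_jx_j$ uniformly, and $\sigma_n^2\to1/m$.

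(ii) Here $\sqrt kH$ tends in $\mathcal W_2$ to $\min\{0,Z+A\}$, which is nondecreasing in $Z$. This gives the limit of $s_n^2$ and, by (1),

$$\gamma_n\to\mathbb E[Z\min\{0,Z+A\}]=\Phi(-A).$$

The decision $x=1$ is selected with limiting probability $\Phi(-A)$, and one observation changes the decision with vanishing probability. Thus $kg_k(\xi)-\Phi(-A)\xi^0\to0$ uniformly, and $\sigma_n\to\Phi(-A)$. ∎
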